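\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Bas}{\mathcal B}
\newcommand{\Idem}{\mathcal I}
\newcommand{\Fam}{\mathcal J}
\newcommand{\IE}{{\rm IE}}
\newcommand{\val}{{\rm val}}
\newcommand{\D}{{\rm D}}
\newcommand{\Sym}{{\rm Sym}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\inte}{int}
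\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\tr}{tr}

\title{A classification of stable ideal efficient solutions\\
in vector optimization with symmetric cone constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth, possibly nonconvex, vector optimization problems are considered under
symmetric cone constraints, which include scalar, second-order cone and
semidefinite inequalities. For objectives with injective derivative, a necessary
and sufficient condition is established for the ideal efficient solution mapping
to be Lipschitz lower semicontinuous under right-hand side perturbations. The
solutions having this property are then classified. Each active constraint acts
either as a full matrix equation of constant corank, as in Riccati theory, or as
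a single scalar inequality, as in dynamic programming. Intermediate behaviours,
and transitions between the two, are impossible. The solution mapping is locally
single-valued and Lipschitz, and its modulus is computed exactly. The
classification also holds for arbitrary smooth vector objectives when these are
perturbed too. As one consequence, if a linear matrix inequality in at least two
variables has a least solution for an open set of constant terms, then that
solution is everywhere nondegenerate and depends analytically on the constant
term.
\end{abstract}

\section{Introduction and problem statement}

A feasible point of a vector optimization problem is ideal efficient when it is
at least as good as every competitor under all criteria at once. Many scalar
problems must then share a minimizer, so one expects the property to be lost as
soon as the data move. Two classical cases defy this expectation. The Bellman
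inequalities of a discounted Markov decision process have a componentwise least
solution, whatever the rewards. The matrix inequality of linear-quadratic
control has a greatest solution in the L\"owner order for an open set of cost
matrices, if the system is controllable \cite{Will71}. In the first case the
solution is found by turning some scalar inequalities into equations, and which
ones depends on the data. In the second case it is found from one matrix
equation, the Riccati equation. This paper shows that, in the setting described
below, every stable ideal efficient solution comes from a combination of these
two mechanisms.

The problems under study are
\[
 C\hbox{-}\min f(x)\quad\hbox{subject to}\quad
 x\in\Reg(p)=\{x\in\X:\ g(x)-p\in K\}. \tag{${\rm VOP}_p$}
\]
Here $\X$ is a Euclidean space of dimension $n\ge1$, and $\Y$ is a real Banach
space ordered by a closed, pointed, convex cone $C$. The parameter $p$ varies in
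$\Z=\Z_1\times\dots\times\Z_s$, and $K=K_1\times\dots\times K_s$ is a product of
irreducible symmetric cones, such as half-lines, Lorentz cones and cones of
positive semidefinite matrices. The factors will be called \emph{blocks}. The
mappings $f:\X\to\Y$ and $g=(g_1,\dots,g_s):\X\to\Z$ are continuously
differentiable. As no convexity is assumed, solutions are localized to a set
$U\subseteq\X$:
\[
 \IE_U(p)=\{x\in\Reg(p)\cap U:\ f(\Reg(p)\cap U)\subseteq f(x)+C\},
 \qquad \IE=\IE_\X .
\]
The common value of $f$ on $\IE_U(p)$ is denoted by $\val(p)$. A set-valued
mapping $\Phi$ is \emph{l.s.c.} at $(0,\bar x)$ if $\bar x\in\Phi(0)$ and
$\dist(\bar x,\Phi(p))\to0$ as $p\to0$. It is \emph{Lipschitz l.s.c.} there if,
in addition, this distance is $O(\|p\|)$.

Uderzo \cite{Uder21} asked when ideal efficient solutions survive perturbations
and how far they move, and proposed a sufficient condition for the Lipschitz
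lower semicontinuity of $\IE$. Sufficient conditions for global solvability and
continuous dependence followed in \cite{Uder24}. The next example shows that an
answer must involve the geometry of the active constraints.

\begin{example}
Let $\X=\Y=\R^2$, $C=\R^2_+$, $f(x)=2x$ and, for $t\in\R$, let the feasible
region be $\{x\in\R^2_+:\ x_1+x_2\ge t\}$. The origin is ideal efficient for
$t=0$. For $t>0$ there is no ideal efficient solution, because no feasible point
lies below both $(t,0)$ and $(0,t)$. Yet the feasible region is Lipschitz in $t$,
and for $u=-(1,1)/\sqrt2$ the ball with centre $\D f(x)u$ and radius $\sqrt2$
lies in $-C$. These data satisfy the hypotheses of \cite[Theorem 2]{Uder21}, so
that statement, in the version cited, needs a further assumption. It is not used
here.
\end{example}

The main result, Theorem \ref{thm:main}, characterizes the Lipschitz lower
semicontinuity of $\IE_U$ at $(0,\bar x)$ when $\D f(\bar x)$ is injective. This
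covers all least element problems, where $f$ is the identity. The theorem also
determines the form of a stable solution. Let $k_i$ be the corank of
$g_i(\bar x)$, and call block $i$ \emph{active} if $k_i>0$. Then there is a fixed
set $I$ of active blocks such that, for every small $p$, the solution satisfies
\begin{equation}\label{eq:normal}
 \corank\,(g_i(x)-p_i)=k_i\quad(i\in I),\qquad
 \lambda_{\min}(g_j(x)-p_j)=0\quad(j\in J),
\end{equation}
for some set $J$ of other active blocks. For a real matrix block, the condition
on the left says that a $k_i\times k_i$ Schur complement vanishes. System
\eqref{eq:normal} always amounts to exactly $n$ scalar equations. The set $J$
may change with $p$, like an optimal policy, whereas $I$ cannot. Constraint
nondegeneracy and uniqueness of multipliers are not assumed, and they may fail.

The closest earlier results are the following. For linear inequalities, Cottle
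and Veinott \cite{CotVei72} characterized the existence of least elements for
all feasible right-hand sides through bases with nonnegative inverse. The
monotone bases of Section \ref{sec:bases} are modelled on theirs. In scalar
semi-infinite optimization, the persistence of sharp minimizers is governed by
N\"urnberger's condition that every multiplier involve at least $n$ indices
\cite{Nurn85,CKLP07}, and related Lipschitz moduli are studied in \cite{CHLP09}.
The device of relaxing the constraints outside the support of a multiplier is
taken from that theory. Its perturbations, however, are arbitrary continuous
functions of the index, and its condition excludes Riccati inequalities. In
conic optimization, nondegeneracy is known to be generic \cite{AHO97} and to be
necessary for the Aubin property of the primal-dual solution mapping
\cite{KlaKum13}. Here only the primal solution is required to be stable, and the
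nongeneric points are the ones at issue. The topological argument that handles
them is due to Barvinok \cite{Barv01}, and was carried over to Jordan algebras
by Faybusovich \cite{Fayb06}. It is combined below with a pivoting argument that
controls all blocks simultaneously.

Section \ref{sec:structure} proves the geometric theorem behind the
classification. Section \ref{sec:bases} links it with parameterized constraint
systems. Section \ref{sec:stability} contains the stability criteria and their
consequences, and Section \ref{sec:conclusions} discusses their limits.

The notation is as follows. $\ball{x}{r}$ is a closed ball, while $\inte$, $\ri$
and $\conv$ denote interior, relative interior and convex hull. $C^*\subseteq\Y^*$
is the positive dual cone of $C$, and $A^*$ is the adjoint of a linear mapping
$A$. $\Sym_k$ is the space of real symmetric $k\times k$ matrices. The relation
$z\preceq z'$ means $z'-z\in K$. For a single-valued mapping $h$, $\lip h(0)$ is
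the infimum of its Lipschitz constants on neighbourhoods of $0$.

\section{A structure result for compact slices of symmetric cones}
\label{sec:structure}

No optimization problem appears in this section. Its result will later be
applied to sets of Lagrange multipliers.

Each $K_i$ is the cone of squares of a simple Euclidean Jordan algebra $\Z_i$,
with unit $e_i$ and, if $\rank\Z_i\ge2$, Peirce constant $d_i\ge1$. The algebra
$\Z$ has unit $e=\sum_ie_i$ and carries the trace inner product. Let $\Idem$ be
the compact set of its idempotents. For $c\in\Idem$, let
$\Z(c)=\{z:\ c\circ z=z\}$, let $P_c$ be the orthogonal projection onto $\Z(c)$,
and put $K(c)=K\cap\Z(c)$. The support $\supp y$ of $y\in K$ is the sum of the
spectral idempotents of its positive eigenvalues. For real matrices, $d_i=1$,
idempotents are orthogonal projectors, $P_cz=czc$, and $\supp y$ projects onto
the range of $y$. The following standard facts will be used (see
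\cite[Chapters III--V]{FarKor94}, and \cite{Hirz65} for (J4)).

\begin{itemize}
\item[(J1)] $\Z(c)$ is a subalgebra with unit $c$. Its cone of squares is
$K(c)=P_cK$, which is a face of $K$, and
\[
 \ri K(c)=\{y\in K:\ \supp y=c\}=\{y\in\Z(c):\ y+e-c\in\inte K\}.
\]
One has $c\preceq c'$ iff $\Z(c)\subseteq\Z(c')$. The projection $P_c$ is
continuous in $c$.

\item[(J2)] $K$ is self-dual, and $K\cap z^\perp=K(e-\supp z)$ for $z\in K$. Its
extreme rays are spanned by the primitive (rank one) idempotents. For
$v\in\inte K$, the quadratic representation $P(v)$ is an automorphism of $K$.

\item[(J3)] If $c_i\in\Z_i$ is an idempotent of rank $r\ge1$, then $\Z(c_i)$ is
simple, of rank $r$ and dimension $r+d_ir(r-1)/2$. The connected components of
$\Idem$ are obtained by fixing the \emph{rank vector}
$(\rank c_1,\dots,\rank c_s)$.

\item[(J4)] The primitive idempotents of a simple algebra of rank $r+1\ge2$ and
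Peirce constant $d$ form a compact manifold without boundary, of dimension $rd$.
It is a sphere if $r=1$. If $r\ge2$, it is a real, complex, quaternionic or
octonionic projective $r$-space, and is not homeomorphic to a sphere.
\end{itemize}

\begin{lemma}\label{lem:ray}
Let $c\in\Idem$ and let $w$ be a primitive idempotent. Then either $w\in K(c)$,
or $w\in K(c+t)$ for some primitive idempotent $t$ orthogonal to $c$.
\end{lemma}

\begin{proof}
The projection $P_{e-c}$ is the limit, as $\epsilon\downarrow0$, of the
automorphisms $P(e-c+\epsilon c)$. These preserve the union of the extreme rays
of $K$, which is closed. Hence $P_{e-c}w=\alpha t$, with $\alpha\ge0$ and $t$
primitive. If $\alpha=0$, then $\ip{w}{e-c}=0$. If $\alpha>0$, then
$t\in\Z(e-c)$ and $\ip{w}{e-c-t}=\alpha\ip{t}{e-c-t}=0$. In both cases (J2)
applies.
\end{proof}

Given a linear mapping $A:\Z\to\X$ and $a\in\X$, consider the slice
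\[
 \Lambda=\{y\in K:\ Ay=a\}
\]
and its faces $\Lambda(c)=\Lambda\cap\Z(c)$. By (J1), a point $y\in\Lambda$ is
extreme iff $A$ is injective on $\Z(\supp y)$. In particular, extreme points obey
the Barvinok--Pataki bound $\dim\Z(\supp y)\le n$ (see \cite{Pata98,Fayb06}).
Every nonempty $\Lambda(c)$ contains an extreme point, since it is closed and
contains no line. The next theorem describes the slices on which the bound is
always attained.

\begin{theorem}[Supports of the extreme points]\label{thm:structure}
Suppose that:
\begin{itemize}
\item[(i)] $\Lambda$ is nonempty and compact;
\item[(ii)] $\dim\Z(\supp y)=n$ for every extreme point $y$ of $\Lambda$.
\end{itemize}
Then there exist a set $I$ of blocks of rank at least two and a nonempty family
$\Fam$ of subsets of $\{1,\dots,s\}\setminus I$, such that the supports of the
extreme points of $\Lambda$ are exactly the idempotents
\[
 \sum_{i\in I}e_i+\sum_{j\in J}t_j,\qquad J\in\Fam,\quad
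 t_j\hbox{ any primitive idempotent of }\Z_j .
\]
Each member of $\Fam$ has $n-\sum_{i\in I}\dim\Z_i$ elements, and each
$j\notin I$ belongs to some member of $\Fam$.
\end{theorem}

\begin{proof}
Let $\Bas$ be the set of supports of extreme points, and let $A_c$ be the
restriction of $A$ to $\Z(c)$. By (ii), $c\in\Bas$ iff $A_c$ is bijective and
$y_c=A_c^{-1}a$ lies in $\ri K(c)$. For any $y\in\Lambda$, the face
$\Lambda(\supp y)$ contains an extreme point, so $A$ maps $\Z(\supp y)$ onto
$\X$. Consequently,
\begin{equation}\label{eq:tight}
 y\in\Lambda(c),\quad\dim\Z(c)\le n\qquad\Longrightarrow\qquad
 c=\supp y\in\Bas .
\end{equation}

\emph{Step 1: membership in $\Bas$ depends only on the rank vector.} By (J1),
$\Bas$ is open in $\Idem$ and $c\mapsto y_c$ is continuous on it. Let
$c^m\in\Bas$ converge to $c$. Then $\dim\Z(c)=n$ and, by (i), the points
$y_{c^m}$ have a cluster point in $\Lambda(c)$. So $c\in\Bas$ by
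\eqref{eq:tight}. Thus $\Bas$ is also closed, and (J3) proves the claim.

\emph{Step 2: pivoting.} Let $c\in\Bas$ and $w\in K$. Since $y_c\in\ri K(c)$,
\begin{equation}\label{eq:pivot}
 (y_c-\epsilon A_c^{-1}Aw)+\epsilon w\in\Lambda
 \qquad\hbox{for all small }\epsilon>0 .
\end{equation}
Let $t\in\Z_i$ be a primitive idempotent orthogonal to $c$. Put $r=\rank c_i$
and $m=rd_i$, with $m=0$ if $r=0$. By (J3), $\dim\Z(c+t)=n+m+1$. For $w=t$, the
point in \eqref{eq:pivot} has support $c+t$. As $A$ maps $\Z(c+t)$ onto $\X$,
the compact convex set $\Lambda(c+t)$ has dimension $m+1$. Its relative boundary
$\Sigma$ is therefore homeomorphic to the $m$-sphere.

Assume $r\ge1$, and let $M$ be the $m$-dimensional manifold of primitive
idempotents of $\Z(c_i+t)$. For $t'\in M$, the idempotent $c+t-t'$ has the same
rank vector as $c$, so it lies in $\Bas$. Hence
\[
 t'\longmapsto y_{c+t-t'}
\]
is a continuous mapping from $M$ to $\Sigma$. It is injective, because distinct
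arguments give distinct supports. Its image is compact and, by invariance of
domain, open. As $\Sigma$ is connected, the mapping is a homeomorphism. By (J4),
$r=1$.

It follows that each component $c_i$ of each $c\in\Bas$ is zero, primitive, or
equal to $e_i$. Put $I(c)=\{i:\ \rank c_i\ge2\}$.

\emph{Step 3: pivoting preserves $I(c)$.} With $c$ and $t$ as above, let
$y_{c'}$ be an extreme point of $\Lambda(c+t)$. If $r=1$, the surjectivity just
proved shows that $c'$ and $c$ have the same rank vector. If $r=0$, then
$c'\preceq c+t$ and $\dim\Z(c')=\dim\Z(c+t)-1$. By (J3), lowering the rank of a
component of rank at least two costs at least two dimensions. So $I(c')=I(c)$ in
both cases.

\emph{Step 4: $I(c)$ is constant on $\Bas$.} Let $I$ be one of its values, and
put $E=\{y_c:\ c\in\Bas,\ I(c)=I\}$. This set is compact by Step 1. Suppose that
an extreme point $\hat y$ of $\Lambda$ is not in $E$. Then $\hat y\notin\conv E$,
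so there are $b\in\Z$ and $y_c\in E$ with
\[
 \ip{b}{\hat y}<\min_{y\in E}\ip{b}{y}=\ip{b}{y_c}.
\]
Subtracting a vector $A^*u$ from $b$ changes $\ip{b}{\cdot}$ on $\Lambda$ by a
constant. Since $A_c$ is bijective, one may therefore assume $P_cb=0$. Then
$\ip{b}{\cdot}\ge0$ on $\conv E$, while $\ip{b}{\hat y}<0$.

Let $w$ be any primitive idempotent. If $w\in K(c)$, then $\ip{b}{w}=0$.
Otherwise $w\in K(c+t)$, with $t$ as in Lemma \ref{lem:ray}. The point in
\eqref{eq:pivot} then lies in $\Lambda(c+t)$, which is contained in $\conv E$ by
Step 3. Its inner product with $b$ is $\epsilon\ip{b}{w}$, so $\ip{b}{w}\ge0$. As
the primitive idempotents generate $K$, this contradicts $\ip{b}{\hat y}<0$.

Steps 1, 2 and 4 give the stated form of $\Bas$, and (ii) gives the size of the
members of $\Fam$. Finally, let $c\in\Bas$ have $c_j=0$, and take a primitive
$t\in\Z_j$. Then $\Lambda(c+t)$ is a segment, whereas $\Lambda(c)=\{y_c\}$. So
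the other endpoint of the segment has a nonzero $j$-th component, and $j$ belongs
to a member of $\Fam$.
\end{proof}

\begin{remark}
The two kinds of blocks can be combined freely. Choose any set $I$ of blocks of
rank at least two, and any nonempty polytope
$\{\eta\ge0:\ \sum_{j\notin I}\eta_jb_j=b\}$, with $b_j,b\in\R^q$, whose vertices
all have $q$ positive coordinates. The equations $y_i=e_i$ for $i\in I$ and
$\sum_{j\notin I}(\tr y_j)b_j=b$ define a slice satisfying (i) and (ii). Its
family $\Fam$ consists of the supports of those vertices.
\end{remark}

\section{Parameterized conic constraints with monotone bases}\label{sec:bases}

From now on $\bar x\in\Reg(0)$ is fixed, and
\[
 \bar e=e-\supp g(\bar x),\qquad k_i=\rank\bar e_i,\qquad
 G_c(x)=P_c\D g(x):\X\to\Z(c).
\]
Robinson's constraint qualification at $\bar x$ reads
\[
 g(\bar x)+\D g(\bar x)u\in\inte K\quad\hbox{for some }u\in\X. \tag{RCQ}
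\]
By separation, it holds iff no nonzero $y\in K(\bar e)$ satisfies
$\D g(\bar x)^*y=0$. For $\mu\in C^*$, write $\varphi=\mu\circ f$ and, for
$x\in\Reg(p)$,
\[
 \Lambda_\mu(p,x)=\{y\in K:\ \ip{y}{g(x)-p}=0,\ \D g(x)^*y=\nabla\varphi(x)\},
 \qquad\Lambda_\mu=\Lambda_\mu(0,\bar x).
\]
The following consequences of (RCQ) are standard \cite{BonSha00}. The mapping
$\Reg$ is l.s.c. at $(0,\bar x)$. For feasible pairs $(p,x)$ near $(0,\bar x)$,
the sets $\Lambda_\mu(p,x)$ are uniformly bounded and the qualification still
holds. Hence, if such an $x$ is a local minimizer on $\Reg(p)$ of a $C^1$
function $\psi$, then
\begin{equation}\label{eq:KKT}
 \nabla\psi(x)\in\D g(x)^*K(c),\qquad\hbox{where }c=e-\supp(g(x)-p).
\end{equation}

\begin{definition}
Let $c\preceq\bar e$ be an idempotent such that $G_c(\bar x)$ is bijective. It is
a \emph{monotone basis} if, for all $(x,c')\in\X\times\Idem$ near $(\bar x,c)$
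and all $u\in\X$,
\begin{equation}\label{eq:mono}
 G_{c'}(x)u\in K\quad\Longrightarrow\quad\D f(x)u\in C .
\end{equation}
It is a \emph{strictly monotone basis} if $G_c(\bar x)u\in K\setminus\{0\}$
implies $\D f(\bar x)u\in\inte C$.
\end{definition}

By compactness of the unit sphere of $\X$, a strictly monotone basis is monotone.
The same argument gives \eqref{eq:mono}, on a fixed neighbourhood, for all the
objectives $f+T$ with $T:\X\to\Y$ linear and small. The condition that will
characterize stability is:
\begin{itemize}
\item[(MB)] (RCQ) holds and, for some $\mu\in C^*$, the set $\Lambda_\mu$ is
nonempty and the support of each of its extreme points is a monotone basis.
\end{itemize}
Under (MB), let $\Bas$ denote the set of these supports. Theorem
\ref{thm:structure} applies in the algebra $\Z(\bar e)$, with $A=\D g(\bar x)^*$
and $a=\nabla\varphi(\bar x)$. The simple factors of this algebra are the spaces
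$\Z(\bar e_i)$ of the active blocks. In particular, $\Bas$ is compact and
\eqref{eq:tight} is available.

\begin{remark}\label{rem:intrinsic}
Under (MB), $\Bas$ consists of all the idempotents $c\preceq\bar e$ such that
$G_c(\bar x)$ is bijective and \eqref{eq:mono} holds at the point $(\bar x,c)$.
Indeed, for such a $c$, the element $(G_c(\bar x)^*)^{-1}\nabla\varphi(\bar x)$
of $\Z(c)$ is nonnegative on $K(c)$. It thus belongs to $\Lambda_\mu$, and
\eqref{eq:tight} gives $c\in\Bas$. So $\Bas$ does not depend on $\mu$.
\end{remark}

\begin{proposition}[Sufficiency]\label{pro:suff}
Suppose that {\rm(MB)} holds. Then there exist a ball $U$ centred at $\bar x$ and
a Lipschitz mapping $x(\cdot)$, defined near $0$, such that $x(0)=\bar x$ and
$\IE_U(p)=\{x(p)\}$. Moreover:
\begin{itemize}
\item[(i)] $x(p)$ is the unique minimizer of $\varphi$ on $\Reg(p)\cap U$, and
there are idempotents $c(p)$ with $P_{c(p)}(g(x(p))-p)=0$ and
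$\dist(c(p),\Bas)\to0$ as $p\to0$;
\item[(ii)] the Lipschitz moduli are
\begin{equation}\label{eq:moduli}
 \lip x(0)=\max_{c\in\Bas}\|G_c(\bar x)^{-1}\|,\qquad
 \lip\val(0)=\max_{c\in\Bas}\|\D f(\bar x)G_c(\bar x)^{-1}\|;
\end{equation}
\item[(iii)] if every $c\in\Bas$ is strictly monotone, then $U$ can be chosen so
that $x(p)$ is also the only ideal efficient solution for $f+T$ on
$\Reg(p)\cap U$, for all small $p$ and all small linear $T$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: two uniform estimates.} Put
$y_c=(G_c(\bar x)^*)^{-1}\nabla\varphi(\bar x)$. By compactness and (J1), there
are a compact neighbourhood $\Bas'$ of $\Bas$ in $\Idem$ and positive
$\rho,L,\beta,\gamma$ with the following properties. For all $c\in\Bas'$ and
$x\in\ball{\bar x}{\rho}$, implication \eqref{eq:mono} holds at $(x,c)$, the
mapping $G_c(\bar x)$ is bijective, and
\[
 \|G_c(\bar x)^{-1}\|\le L,\quad\|\D g(x)-\D g(\bar x)\|\le\frac1{2L},\quad
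 \|y_c\|\le\beta,\quad y_c+e-c\succeq\gamma e .
\]
The last relation gives $\ip{y_c}{w}\ge\gamma\tr w\ge\gamma\|w\|$ for
$w\in K(c)$. The first two give
\[
 \|P_c(g(x')-g(x))\|\ge\frac{\|x'-x\|}{2L},\qquad x,x'\in\ball{\bar x}{\rho}.
\]
By the inverse function theorem, they also make $P_cg$ a diffeomorphism of
$\inte\ball{\bar x}{\rho}$ onto a set containing the open ball of $\Z(c)$ with
centre $P_cg(\bar x)$ and radius $\rho/(2L)$.

The gradient of $\varphi-\ip{y_c}{g}$ vanishes at $\bar x$. Choose
$U=\ball{\bar x}{r}$, with $0<r<\rho$, so small that on $U$ this gradient has
norm at most $\kappa=\gamma/(4L)$ for all $c\in\Bas'$, and
$\|g-g(\bar x)\|<\rho/(2L)$. Then, for $x,x'\in U$, $c\in\Bas'$ and $v\in\Z$,
\begin{align}
 P_c(g(x')-g(x))\in K\ &\Longrightarrow\ f(x')-f(x)\in C,\label{eq:order}\\
 P_c(g(x')-g(x)-v)\in K\ &\Longrightarrow\
 \varphi(x')-\varphi(x)\ge\kappa\|x'-x\|-(\beta+\gamma)\|v\|.\label{eq:growth}
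\end{align}
To prove \eqref{eq:order}, lift the segment from $P_cg(x)$ to $P_cg(x')$ to a
$C^1$ path $\xi$ from $x$ to $x'$ in $\ball{\bar x}{\rho}$. Along it
$G_c(\xi)\dot\xi\in K$, so $\D f(\xi)\dot\xi\in C$, and it suffices to integrate.
To prove \eqref{eq:growth}, call $w$ the element on its left. Then
$\|w\|\ge\|x'-x\|/(2L)-\|v\|$, and
\[
 \varphi(x')-\varphi(x)\ge\ip{y_c}{w+v}-\kappa\|x'-x\|
 \ge\gamma\|w\|-\beta\|v\|-\kappa\|x'-x\| .
\]

\emph{Step 2: perturbed multipliers.} For $c\in\Bas$ one has $P_cg(\bar x)=0$.
So \eqref{eq:growth} shows that $\bar x$ is the unique minimizer of $\varphi$ on
$\Reg(0)\cap U$. For small $p$, choose a minimizer $x(p)$ of $\varphi$ on
$\Reg(p)\cap U$. As $U$ is compact and $\Reg$ is l.s.c. at $(0,\bar x)$ with
closed graph, $x(p)$ exists and tends to $\bar x$. By \eqref{eq:KKT},
$\Lambda_\mu(p,x(p))$ is nonempty. Choose an extreme point $y(p)$ of it, and put
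$c(p)=\supp y(p)$. Then $\dim\Z(c(p))\le n$ and $P_{c(p)}(g(x(p))-p)=0$.

The pairs $(y(p),c(p))$ stay in a compact set. Let $(y,c)$ be a cluster point as
$p\to0$. Then $c\preceq\bar e$, $y\in\Lambda_\mu\cap\Z(c)$ and $\dim\Z(c)\le n$,
so $c\in\Bas$ by \eqref{eq:tight}. Hence $\dist(c(p),\Bas)\to0$, and
$c(p)\in\Bas'$ for small $p$.

\emph{Step 3: existence and Lipschitz continuity.} For $x'\in\Reg(p')\cap U$,
\[
 P_{c(p)}\big(g(x')-g(x(p))-(p'-p)\big)=P_{c(p)}(g(x')-p')\in K .
\]
Take first $p'=p$. Then \eqref{eq:order} gives $x(p)\in\IE_U(p)$, and
\eqref{eq:growth} shows that $\varphi$ has no other minimizer. Ideal efficient
solutions minimize $\varphi$, so $\IE_U(p)=\{x(p)\}$ and (i) holds. Next, label
two small parameters so that $\varphi(x(p'))\le\varphi(x(p))$. Then
\eqref{eq:growth} gives $\kappa\|x(p')-x(p)\|\le(\beta+\gamma)\|p'-p\|$.

In case (iii), choose $\Bas'$ and $\rho$ so that \eqref{eq:mono} holds for all
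$f+T$ with $T$ small. Then \eqref{eq:order} holds for $f+T$, so $x(p)$ is ideal
efficient for it. Uniqueness follows from \eqref{eq:growth} when
$\|\mu\circ T\|<\kappa$.

\emph{Step 4: the moduli.} Let $x(\cdot)$ be differentiable at $p$. The mapping
$p'\mapsto P_{c(p)}(g(x(p'))-p')$ takes values in the pointed cone $K$ and
vanishes at $p$. Its derivative at $p$ is therefore zero, that is,
\[
 \D x(p)=G_{c(p)}(x(p))^{-1}P_{c(p)} .
\]
Rademacher's theorem, the chain rule and (i) yield the inequalities $\le$ in
\eqref{eq:moduli}. For the reverse ones, fix $c\in\Bas$ and put
$p_\tau=-\tau(e-c)$, with $\tau>0$ small. The element $g(\bar x)-p_\tau\in K$ has
support $e-c$, so $x(p_\tau)=\bar x$ by \eqref{eq:order}. Let $p\to p_\tau$
through points of differentiability. Every cluster point $c'$ of $c(p)$ is
orthogonal to $g(\bar x)-p_\tau$, so $c'\preceq c$. As $\dim\Z(c')=n$, it equals
$c$. Thus $\D x(p)\to G_c(\bar x)^{-1}P_c$, and letting $\tau\downarrow0$ ends
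the proof.
\end{proof}

The converse is proved first under a growth assumption, which the next section
will remove.

\begin{proposition}[Necessity]\label{pro:nec}
Let $U$ be a neighbourhood of $\bar x$. Suppose that:
\begin{itemize}
\item[(i)] {\rm(RCQ)} holds;
\item[(ii)] there are points $x(p)\in\IE_U(p)$, for $p$ near $0$, with
$x(p)\to x(0)=\bar x$ as $p\to0$;
\item[(iii)] there are $\mu\in C^*$ and $\kappa,r>0$ such that, for small $p$,
\[
 \varphi(x)-\varphi(x(p))\ge\kappa\|x-x(p)\|,\qquad
 \forall x\in\Reg(p)\cap\ball{\bar x}{r}.
\]
\end{itemize}
Then {\rm(MB)} holds with this $\mu$. Besides, $x(-\tau(e-c))=\bar x$ for every
$c\in\Bas$ and all small $\tau>0$.
\end{proposition}

\begin{proof}
The first claim is that, on some open neighbourhood $W$ of $(0,\bar x)$,
\begin{equation}\label{eq:ident}
 x\in\Reg(p),\quad\Lambda_\mu(p,x)\ne\varnothing\qquad\Longrightarrow\qquad
 x=x(p).
\end{equation}
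Let $y\in\Lambda_\mu(p,x)$. The gradient of $\varphi-\ip{y}{g}$ vanishes at $x$,
and the multipliers are uniformly bounded. So, if $W$ is small, this gradient has
norm at most $\kappa/2$ on the segment $[x,x(p)]$. Since
$\ip{y}{g(x(p))-g(x)}=\ip{y}{g(x(p))-p}\ge0$, one obtains
\[
 \varphi(x)-\varphi(x(p))\le\frac\kappa2\|x-x(p)\| .
\]
Together with (iii), this proves \eqref{eq:ident}. Shrink $W$ so that
\eqref{eq:KKT} applies on it and $x\in\inte U$ for $(p,x)\in W$.

By \eqref{eq:KKT}, $\Lambda_\mu\ne\varnothing$. Let $y$ be one of its extreme
points and put $c=\supp y$, so that $G_c(\bar x)^*$ is injective. Fix $\tau>0$
such that $(p_\tau,\bar x)\in W$, where $p_\tau=-\tau(e-c)$. The element
$z=g(\bar x)-p_\tau\in K$ has support $e-c$. Hence
$y\in\Lambda_\mu(p_\tau,\bar x)$, and $x(p_\tau)=\bar x$ by \eqref{eq:ident}. By
(iii), $\bar x$ locally minimizes $\varphi+\ip{h}{\cdot}$ on $\Reg(p_\tau)$
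whenever $\|h\|\le\kappa$. By \eqref{eq:KKT}, the range of $G_c(\bar x)^*$
contains a ball. Thus $G_c(\bar x)$ is bijective.

For $(x,c')$ near $(\bar x,c)$, define
\[
 z'=P_{e-c'}z,\qquad p'=g(x)-z',\qquad y'=(G_{c'}(x)^*)^{-1}\nabla\varphi(x).
\]
These tend to $z$, $p_\tau$ and $y$, respectively. So eventually $(p',x)\in W$
and, by (J1), $z'\in\ri K(e-c')$ and $y'\in\ri K(c')$. It follows that
$y'\in\Lambda_\mu(p',x)$, whence $x=x(p')\in\IE_U(p')$. Thus $x$ locally
minimizes $\nu\circ f$ on $\Reg(p')$ for every $\nu\in C^*$, and \eqref{eq:KKT}
gives $\D f(x)^*\nu\in G_{c'}(x)^*K(c')$. If $G_{c'}(x)u\in K$, then
$\nu(\D f(x)u)\ge0$ for all $\nu\in C^*$, that is, $\D f(x)u\in C$. So $c$ is a
monotone basis.
\end{proof}

\section{Stability criteria for ideal efficiency}\label{sec:stability}

Two lemmas supply hypotheses (i) and (iii) of Proposition \ref{pro:nec}.

\begin{lemma}\label{lem:RCQ}
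If $\Reg$ is Lipschitz l.s.c. at $(0,\bar x)$, then {\rm(RCQ)} holds.
\end{lemma}

\begin{proof}
Let $y\in K(\bar e)$ satisfy $\D g(\bar x)^*y=0$. For small $\tau>0$, take
$x_\tau\in\Reg(\tau y)$ with $\|x_\tau-\bar x\|=O(\tau)$. Then
$0\le\ip{y}{g(x_\tau)-\tau y}=o(\tau)-\tau\|y\|^2$, so $y=0$.
\end{proof}

\begin{lemma}\label{lem:sharp}
Let $\D f(\bar x)$ be injective. Then some $\mu\in C^*$ is positive on the
nonzero elements of $C\cap\D f(\bar x)\X$. For any such $\mu$ there are
$\kappa,r>0$ such that
\[
 x,x'\in\ball{\bar x}{r},\quad f(x')-f(x)\in C\qquad\Longrightarrow\qquad
 \varphi(x')-\varphi(x)\ge\kappa\|x'-x\| .
\]
\end{lemma}

\begin{proof}
The set $S=\{\D f(\bar x)u:\ \|u\|=1\}\cap C$ is compact and misses $0$. As $C$
is closed, convex and pointed, each point of $S$ has a neighbourhood on which
some element of $C^*$ is positive. A finite sum of these gives $\mu$. If the
second assertion failed, there would be $x_m\ne x'_m$, both tending to $\bar x$,
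such that $v_m=(f(x'_m)-f(x_m))/\|x'_m-x_m\|$ lies in $C$ and $\mu(v_m)\to0$. As
$f$ is $C^1$, a subsequence of $(v_m)$ converges to a point of $S$, which is a
contradiction.
\end{proof}

\begin{theorem}[Classification of stable ideal efficient solutions]
\label{thm:main}
Let $\bar x\in\Reg(0)$ and let $\D f(\bar x)$ be injective. The following
assertions are equivalent:
\begin{itemize}
\item[(a)] for some neighbourhood $U$ of $\bar x$, $\IE_U$ is Lipschitz l.s.c. at
$(0,\bar x)$;
\item[(b)] {\rm(RCQ)} holds and, for some neighbourhood $U$ of $\bar x$, $\IE_U$
is l.s.c. at $(0,\bar x)$;
\item[(c)] condition {\rm(MB)} holds;
\item[(d)] for some neighbourhood $U$ of $\bar x$, one has $\IE_U(p)=\{x(p)\}$
near $0$, with $x(\cdot)$ Lipschitz and $x(0)=\bar x$.
\end{itemize}
When they hold, there are a set $I\subseteq\{i:\ k_i\ge2\}$ and a nonempty family
$\Fam$ of sets, whose union is the set of the remaining active blocks, such that
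the monotone bases are exactly the idempotents
\begin{equation}\label{eq:bases}
 \sum_{i\in I}\bar e_i+\sum_{j\in J}t_j,\qquad J\in\Fam,\quad
 t_j\preceq\bar e_j\hbox{ primitive}.
\end{equation}
For every $J\in\Fam$,
\[
 n=\sum_{i\in I}\Big(k_i+d_i\frac{k_i(k_i-1)}2\Big)+|J| .
\]
For each small $p$, the point $x(p)$ solves system \eqref{eq:normal} for some
$J\in\Fam$. The Lipschitz moduli of $x(\cdot)$ and $\val$ are given by
\eqref{eq:moduli}.
\end{theorem}

\begin{proof}
Lemma \ref{lem:RCQ} gives (a)$\Rightarrow$(b). Under (b), select
$x(p)\in\IE_U(p)$ with $x(p)\to x(0)=\bar x$. Lemma \ref{lem:sharp}, with $r$
reduced so that $\ball{\bar x}{r}\subseteq U$, gives hypothesis (iii) of
Proposition \ref{pro:nec}, and (c) follows. Proposition \ref{pro:suff} gives
(c)$\Rightarrow$(d) and the moduli, while (d)$\Rightarrow$(a) is immediate.

By Remark \ref{rem:intrinsic}, $\Bas$ is the set of all monotone bases. Theorem
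\ref{thm:structure} gives \eqref{eq:bases} and the dimension count. For small
$p$, the idempotent $c(p)$ of Proposition \ref{pro:suff} has the rank vector of
one of the idempotents \eqref{eq:bases}, and it is orthogonal to
$g(x(p))-p\in K$. So the $i$-th component of $g(x(p))-p$ has corank at least
$k_i$ for $i\in I$, and at least one for $i\in J$. By continuity of eigenvalues,
this corank cannot exceed $k_i$. This proves \eqref{eq:normal}.
\end{proof}

\begin{remark}\label{rem:limits}
Injectivity cannot simply be omitted. For $f(x)=\|x\|^2v$, with
$v\in C\setminus\{0\}$, and no active constraint at the origin, (d) holds there
but no basis exists. Nor can the neighbourhood in \eqref{eq:mono} be avoided by
any test on first derivatives at $\bar x$. Indeed, let $f$ be the identity of
$\R^2$, $C=K=\R^2_+$ and $\bar x=0$. Then (d) holds for $g(x)=(x_1-x_2^3,x_2)$
and fails for $g(x)=(x_1+x_2^3,x_2)$.
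\end{remark}

Both restrictions disappear when the objective is perturbed as well. Let
$\IE_U(p,T)$ be the set of ideal efficient solutions for $f+T$ on
$\Reg(p)\cap U$, where $T:\X\to\Y$ is linear.

\begin{theorem}[Perturbations of constraints and objective]\label{thm:tilt}
Let $\bar x\in\Reg(0)$ and $\dim\Y\ge2$. The following assertions are equivalent:
\begin{itemize}
\item[(a)] for some neighbourhood $U$ of $\bar x$, $\IE_U(\cdot,\cdot)$ is
Lipschitz l.s.c. at $((0,0),\bar x)$;
\item[(b)] {\rm(RCQ)} holds and, for some neighbourhood $U$ of $\bar x$,
$\IE_U(\cdot,\cdot)$ is l.s.c. at $((0,0),\bar x)$;
\item[(c)] {\rm(MB)} holds and every $c\in\Bas$ is strictly monotone.
\end{itemize}
When they hold, $\IE_U(p,T)=\{x(p)\}$ for a suitable $U$ and all small $(p,T)$,
and all the conclusions of Theorem \ref{thm:main} are valid.
\end{theorem}

\begin{proof}
Lemma \ref{lem:RCQ} gives (a)$\Rightarrow$(b). Under (c), Proposition
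\ref{pro:suff} gives (a) and the equality $\IE_U(p,T)=\{x(p)\}$. The
classification follows as before, since its proof used only (MB).

Assume (b), and select $x(p)\in\IE_U(p,0)$ with $x(p)\to x(0)=\bar x$. As $C^*$
separates the points of $\Y$, it contains linearly independent $\mu_1,\mu_2$.
Choose $v\in\Y$ with $\mu_1(v)=1$ and $\mu_2(v)=-1$. Put $\mu=\mu_1+\mu_2$ and
$T_h=\ip{h}{\cdot}v$. There is $\kappa>0$ such that, for small $p$ and
$\|h\|\le\kappa$, some $x'\in\IE_U(p,T_h)$ exists. The vector
$w=(f+T_h)(x(p))-(f+T_h)(x')$ lies in $C$, and
$\mu(w)=\varphi(x(p))-\varphi(x')\le0$. Hence $\mu_1(w)=0$. So $x(p)$, like $x'$,
minimizes $\mu_1\circ f+\ip{h}{\cdot}$ on $\Reg(p)\cap U$. As $h$ is arbitrary,
\[
 \varphi(x)-\varphi(x(p))\ge\mu_1\big(f(x)-f(x(p))\big)\ge\kappa\|x-x(p)\|,
 \qquad\forall x\in\Reg(p)\cap U .
\]
Proposition \ref{pro:nec} now gives (MB). For small $T$, the same inequality
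makes $x(p)$ the only minimizer of $\mu\circ(f+T)$, so the nonempty set
$\IE_U(p,T)$ equals $\{x(p)\}$. Let $c\in\Bas$, and apply \eqref{eq:KKT} at
$p=-\tau(e-c)$, where $x(p)=\bar x$, to the functions $\nu\circ(f+T)$ with
$\nu\in C^*$. It shows that $G_c(\bar x)u\in K$ implies
$\D f(\bar x)u+Tu\in C$ for all small $T$. If $u\ne0$, this means that
$\D f(\bar x)u\in\inte C$.
\end{proof}

The rest of the section concerns right-hand side perturbations only. For convex
problems, the mere existence of solutions already forces the classification.
Recall that $f$ is $C$-convex if $\nu\circ f$ is convex for all $\nu\in C^*$, and
that $g$ is $K$-concave if $\ip{y}{g}$ is concave for all $y\in K$.

\begin{corollary}[Convex problems]\label{cor:convex}
Let $f$ be $C$-convex with everywhere injective derivative, and let $g$ be
$K$-concave.
\begin{itemize}
\item[(i)] Given $\bar x\in\IE(0)$, one has $0\in\inte\dom\IE$ iff {\rm(MB)}
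holds at $\bar x$.
\item[(ii)] On $\inte\dom\IE$, the mapping $\IE$ is single-valued and locally
Lipschitz. The set $I$ and the coranks $k_i$, $i\in I$, are constant on each
connected component of $\inte\dom\IE$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $0\in\inte\dom\IE$. Then $g(x_0)\succeq\epsilon e$ for some $x_0$ and
$\epsilon>0$, and concavity gives (RCQ) with $u=x_0-\bar x$. Take $\mu$ from
Lemma \ref{lem:sharp}. Then $\bar x$ is a strict local minimizer of the convex
function $\varphi$ on $\Reg(0)$, and hence its only minimizer there. Suppose that
$x_m\in\IE(p_m)$, with $p_m\to0$ and $\|x_m-\bar x\|\ge\delta>0$. Choose
$x'_m\in\Reg(p_m)$ tending to $\bar x$, and $x''_m\in[x'_m,x_m]$ at distance
$\delta$ from $\bar x$. By convexity, $x''_m\in\Reg(p_m)$ and
$\varphi(x''_m)\le\varphi(x'_m)$. A cluster point of $(x''_m)$ would be a second
minimizer. So assertion (b) of Theorem \ref{thm:main} holds with $U=\X$, and (MB)
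follows.

Conversely, under (MB) the point $x(p)$ locally minimizes every $\nu\circ f$,
$\nu\in C^*$, and is the locally unique minimizer of $\varphi$. By convexity,
$\IE(p)=\{x(p)\}$ near $0$. This proves (i). Replacing $g$ with $g-\bar p$ gives
the first part of (ii).

For small $p$, the mapping $G_{c(p)}(x(p))$ is bijective and \eqref{eq:mono}
holds at $(x(p),c(p))$. By Remark \ref{rem:intrinsic}, applied at the reference
pair $(p,x(p))$, the idempotent $c(p)$ is a monotone basis for that pair. By
\eqref{eq:bases}, the set $I$ and the coranks $k_i$, $i\in I$, can be read off
from the rank vector of any monotone basis. Since $\dist(c(p),\Bas)\to0$, they
are locally constant.
\end{proof}

Thus a block in $I$ cannot become inactive, or even change its corank, along a
path of parameters, unless ideal efficiency is lost arbitrarily close to that
path. For a single matrix inequality the conclusion is particularly simple.

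\begin{corollary}[One matrix inequality]\label{cor:LMI}
Let $\Z=\Sym_N$ and $n\ge2$, let $\D f(\bar x)$ be injective, and put
$k=\dim\ker g(\bar x)$. The assertions of Theorem \ref{thm:main} hold iff the
projector $\bar e$ onto $\ker g(\bar x)$ is a monotone basis. In that case
$n=k(k+1)/2$, the constraint is nondegenerate (that is, $G_{\bar e}(\bar x)$ is
onto), and $g(x(p))-p$ has corank $k$ for all small $p$. If $g$ is of class $C^m$,
or analytic, then so is $x(\cdot)$.
\end{corollary}

\begin{proof}
Assume (MB). If $I$ were empty, then $n=|J|\le1$. So $I=\{1\}$ and
$\Bas=\{\bar e\}$. Split $g(x)-p$ into blocks along the kernel and the range of
$g(\bar x)$. Near $(0,\bar x)$, it has corank $k$ iff the Schur complement of its
invertible block vanishes. The derivative in $x$ of this Schur complement at
$(0,\bar x)$ is the bijection $G_{\bar e}(\bar x)$. The implicit function theorem
gives the regularity of $x(\cdot)$.

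Conversely, let $\bar e$ be a monotone basis. Then (RCQ) holds. With $\mu$ from
Lemma \ref{lem:sharp}, the element
$y=(G_{\bar e}(\bar x)^*)^{-1}\nabla\varphi(\bar x)$ is positive on
$K(\bar e)\setminus\{0\}$. So $y\in\ri K(\bar e)$ and $\Lambda_\mu=\{y\}$, which
gives (MB).
\end{proof}

Corollaries \ref{cor:convex} and \ref{cor:LMI}, with $f$ the identity and $g$
affine, prove the last statement of the abstract, for any closed, pointed, convex
ordering cone. If the order on the unknowns is the one induced by $K$, all the
problems that are solvable for every right-hand side can be listed.

\begin{corollary}[Least majorants]\label{cor:major}
Let $\X$ be a linear subspace of $\Z$. The set $\{x\in\X:\ x\succeq p\}$ has a
$\preceq$-least element for every $p\in\Z$ iff some automorphism of $K$ maps $\X$
onto
\[
 \{z\in\Z:\ \hbox{there is }\xi\in\R^q\hbox{ with }z_j=\xi_{\pi(j)}e_j
 \hbox{ for all }j\notin I\},
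\]
for some set $I$ of blocks, some $q\ge0$ and some surjection
$\pi:\{1,\dots,s\}\setminus I\to\{1,\dots,q\}$.
\end{corollary}

\begin{proof}
In such a subspace, the least majorant of $p$ has $z_i=p_i$ for $i\in I$ and
$\xi_l=\max\{\lambda_{\max}(p_j):\ \pi(j)=l\}$.

Conversely, $\X$ contains some $v\succeq e$. After applying $P(v^{-1/2})$, one may
assume $e\in\X$. Use Corollary \ref{cor:convex} with $\Y=\X$, $C=K\cap\X$, $f$
the identity, $g$ the inclusion and $\bar x=0$. Every $c\in\Bas$ has the form
\eqref{eq:bases}, with $\bar e=e$, and $P_c:\X\to\Z(c)$ is a linear bijection
mapping $C$ onto $K(c)$. Put $q=|J|$ and $K_I=\prod_{i\in I}K_i$. Each basis thus
provides coordinates $(x_I,\xi)$ on $\X$, with $\xi=(\ip{t_j}{x})_{j\in J}$, in
which $C=K_I\times\R^q_+$.

The change of coordinates between two bases, and its inverse, have the form
\[
 (x_I,\xi)\mapsto(x_I,Sx_I+M\xi),\qquad
 (x_I,\xi')\mapsto(x_I,M^{-1}\xi'-M^{-1}Sx_I).
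\]
Both preserve $K_I\times\R^q_+$. Hence $M$ and $M^{-1}$ are nonnegative, and both
$SK_I$ and $-SK_I$ lie in $\R^q_+$. So $S=0$ and $M$ is a monomial matrix. The
point $e$ has $\xi=(1,\dots,1)$ in every basis, so $M$ is a permutation matrix.

Fix one basis, with coordinates $(x_I,\xi)$. Let $j\notin I$ and let $t\in\Z_j$
be primitive. As $t$ occurs in some basis, the functional $\ip{t}{\cdot}$
coincides on $\X$ with one of $\xi_1,\dots,\xi_q$. By connectedness, this is the
same coordinate $\xi_{\pi(j)}$ for all such $t$. Therefore $x_j=\xi_{\pi(j)}e_j$
for all $x\in\X$, as required.
\end{proof}

In particular, the only subspaces of $\Sym_N$ with least majorants are $\Sym_N$
itself and the lines spanned by positive definite matrices. For the diagonal of
$\Sym_N\times\Sym_N$, $N\ge2$, one recovers the failure of the lattice property
for the L\"owner order, a weak form of Kadison's theorem \cite{Kadi51}.

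\begin{example}
Let $\X=\Y=\Sym_k$, with $k\ge2$ and the L\"owner order, let $f(X)=-X$, and let
\[
 g(X)=\begin{pmatrix}A^\top X+XA+Q&XB\\ B^\top X&R\end{pmatrix},
\]
with $R$ positive definite. By Corollary \ref{cor:LMI}, at a stable greatest
solution $\bar X$ the matrix $g(\bar X)$ has corank $k$. This says that $\bar X$
solves the algebraic Riccati equation. The kernel of $g(\bar X)$ is then the
graph of $\bar F=-R^{-1}B^\top\bar X$. If $c$ projects onto the graph of a matrix
$F$, then $G_c$ is, up to a congruence, the Lyapunov operator
\[
 V\longmapsto(A+BF)^\top V+V(A+BF).
\]
By Lyapunov's theorem, $\bar e$ is a monotone basis iff $A+B\bar F$ is Hurwitz.
So (MB) singles out the classical stabilizing solution.
\end{example}

\begin{example}
Both kinds of blocks can occur together at a degenerate point. Let
$\X=\Y=\Sym_k\times\R$, with $k\ge2$ and the product of the natural orders, and
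let $f$ be the identity. For $s\ge2$, consider the matrix inequalities
\[
 X-\xi B\succeq p_1,\qquad \xi e_j-\Pi_j(X)\succeq p_j\quad(j=2,\dots,s).
\]
Assume that $B\succeq0$, that the linear mappings $\Pi_j$ preserve positive
semidefiniteness, and that each $e_j-\Pi_j(B)$ is positive definite. At
$\bar x=0$, the direction $(B+\epsilon e_1,1)$, with $\epsilon>0$ small, gives
(RCQ). For $\mu=(e_1,1)$, the multipliers satisfy
\[
 y_1=e_1+\sum_{j\ge2}\Pi_j^*(y_j),\qquad\sum_{j\ge2}\tr y_j=1+\ip{B}{y_1}.
\]
By the dimension bound, every extreme multiplier has a support $c=e_1+t$, with
$t$ primitive in a block $j\ge2$. Identify $G_c(X,\xi)$ with
$(V,\omega)=(X-\xi B,\ \xi-\ip{t}{\Pi_j(X)})$. Then
\[
 \big(1-\ip{t}{\Pi_j(B)}\big)\xi=\omega+\ip{t}{\Pi_j(V)},\qquad X=V+\xi B .
\]
So every such $c$ is a monotone basis, and $(G_c^*)^{-1}\mu\in\Lambda_\mu$. Hence
(MB) holds, with $I=\{1\}$ and $\Fam=\{\{2\},\dots,\{s\}\}$. By convexity and
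homogeneity, a least solution exists for every $p$. If one of the blocks $j\ge2$
has size at least two, there is a continuum of extreme multipliers at $\bar x$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

Under symmetric cone constraints, the stability of an ideal efficient solution
has been characterized by a positivity condition on the supports of the extreme
multipliers. Those supports can have only one form. A fixed set of blocks acts
through matrix equations, while the others act through their least eigenvalue
and may replace one another. Local uniqueness, Lipschitz dependence and the exact
moduli come with the characterization.

The analysis requires either an objective with injective derivative or
perturbations of the objective, and Remark \ref{rem:limits} shows that some such
assumption is needed. It also requires that all right-hand side perturbations be
allowed: for a restricted family, (MB) remains sufficient but need not be
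necessary. Finally, Theorem \ref{thm:structure} rests on the facial structure of
symmetric cones and on invariance of domain. Whether it has a counterpart for
homogeneous cones, or for operator inequalities on Hilbert spaces, is left open.

\end{document}
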